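\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\po}{\mathrm{po}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Budgets for Linear Separability of Unlearnable Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unlearnable examples protect data by planting small perturbations that reveal the label. Zhu, Yu and Gao proved that random class-wise signs of size $\epsilon$ make any $N$ samples in $[0,1]^d$ with $C$ classes linearly separable once $d\epsilon^2$ exceeds about $18\log(NC)$. We determine the worst-case threshold, including its leading constant, when $N/d\to\infty$ and $\log N=o(d)$. It is $d\epsilon^2=\log(N/d)$, and above it the failure probability is exponentially small in $d$. For balanced datasets the threshold falls to $\frac12\log(N/d)$ as $C$ grows, with transitions at $C=\sqrt{N/d}$ and $C=N/d$. A poison budget that exceeds the adversarial training budget by this threshold suffices to make the whole adversarial training set separable. This gap is optimal up to a constant factor among all poisons, and is asymptotically exact among class-wise poisons when there are many large classes.
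\end{abstract}

\section{Introduction}
Data published online can be used for training without its owner's consent. {\em Unlearnable examples} \cite{huang} counter this with a small perturbation of every sample, which the trained model learns in place of the real features. The simplest such poison, Random(C), adds one random vector from $\{-\epsilon,\epsilon\}^d$ to all samples of a class.

Zhu, Yu and Gao \cite[Theorem 4.1]{zyg} showed that this poison leaves a trace that a linear model can detect. For every dataset of $N$ samples in $[0,1]^d$ with $C$ classes, the poisoned dataset is linearly separable with probability at least
\begin{equation}\label{eq-old}
1-NC\left(2e^{-d\epsilon^2/18}+e^{-d/32}\right).
\end{equation}
They take the poisons as the weights of the classifier and apply a union bound over samples and classes. Better constants in that argument would still leave a requirement of order $\log(NC)$ on $d\epsilon^2$.

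In this paper, we find the exact asymptotic requirement. The poisons need not classify every sample correctly, because a small correction of each weight vector can repair many violated constraints. We show that this is so for every dataset, however its samples are correlated. If each class has at most $n$ samples, the threshold is
\begin{equation}\label{eq-star}
\epsilon^*=\frac{\sqrt A+\sqrt{L-A}}{\sqrt{2d}},\qquad
L=\log\frac Nd,\qquad A=\min\left\{\frac L2,\Big(\log\frac nd\Big)_+\right\}.
\end{equation}
It is smaller than the budget required by \eqref{eq-old} by a factor of at least $\sqrt{18}$, and by an unbounded factor when $N=d^{1+o(1)}$.

Our contributions are the following:
\begin{itemize}
\item We replace \eqref{eq-old} by a non-asymptotic bound in which the union bound term only has to be small compared with $d$, instead of small compared with $1$.
\item We prove that $\epsilon^*$ is the sharp worst-case threshold for Random(C), from two classes up to $N/2$ classes. The result carries over to Region-$k$ poisons.
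\item We prove that a poison budget $\eta+(1+o(1))\epsilon^*$ gives separability under adversarial training with budget $\eta$, and we give lower bounds for poisons chosen with full knowledge of the data.
\end{itemize}

\section{Related work}
\paragraph{Unlearnable Examples.}
Yu et al.\ \cite{yu} observed that many poisons are linearly separable, and Sandoval-Segura et al.\ \cite{sandoval} found effective poisons that are not. Later work builds poisons from linear surrogates \cite{pil} or explains them through mutual information \cite{mi}. The closest work to ours is \cite{zyg}. We know of no later improvement of its separability guarantees for arbitrary datasets.

\paragraph{Separability Thresholds.}
Precise results are available for random data, such as Gaussian mixtures with a fixed number of classes \cite{loureiro}, the negative perceptron \cite{mzz}, and convex hulls of random vertices of the cube \cite{dfm,lprt}. With two classes, separability fails exactly when the difference of the poisons lies in the difference of the two convex hulls. The scale $\sqrt{\log(N/d)/d}$ is then familiar from the geometry of polytopes with few vertices \cite{cp,gluskin} and from discrepancy theory \cite{spencer}, and we claim no novelty for it. The new part is the exact constant for a single multiclass classifier, uniformly over datasets and over the number of classes.

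\paragraph{Proof Techniques.}
Projecting a random vector onto a convex set of constraints is the idea of Rothvoss's discrepancy algorithm \cite{rothvoss}. For Gaussian vectors and symmetric slabs, the distance moved is controlled by \v{S}id\'ak's lemma \cite{sidak} and concentration. Our Lemma \ref{lem-repair} plays this role for random signs, and its proof is a Poisson version of Maurey's sampling argument \cite{pisier}. We also use an exponential potential as in online load balancing \cite{aspnes}, Spencer's partial coloring method \cite{spencer}, and the straight-line argument of Shannon, Gallager and Berlekamp \cite{sgb}.

\section{Notations and definitions}
\paragraph{Notations.}
A dataset is $D=\{(x_i,y_i)\}_{i=1}^N\subset[0,1]^d\times[C]$ with $C\ge2$. Class $c$ has index set $I_c$ and size $n_c$, and empty classes are discarded. We write $\D(N,n)$ for the datasets with at most $N$ samples in total and at most $n$ in each class. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

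A labeled set is {\em linearly separable} if there are affine functions $\ell_1,\dots,\ell_C$ with $\ell_y(x)>\ell_c(x)$ for each of its points $(x,y)$ and each $c\ne y$. Asymptotic statements refer to sequences of parameters with
\begin{equation}\label{eq-regime}
d\to\infty,\qquad N/d\to\infty,\qquad \log N=o(d),\qquad 2\le n\le N.
\end{equation}

\paragraph{Poisons.}
A {\em sample-wise} poison with budget $\epsilon$ adds to each $x_i$ a vector of $l_\infty$ norm at most $\epsilon$, which gives the poisoned dataset $D^{\po}$. It is {\em class-wise} if this vector depends only on $y_i$. Random(C) adds $\epsilon s_{y_i}$, where $s_1,\dots,s_C$ are independent and uniform in $\{\pm1\}^d$. As in \cite{zyg}, poisoned samples are not clipped to $[0,1]^d$.

\section{Linear separability under random poisons}
\subsection{A bound for every dataset}
We begin with a statement that holds in every dimension.

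\begin{theorem}\label{th-finite}
Let $D\subset[0,1]^d\times[C]$ have $N$ samples. Let $0<\rho<1/3$ and suppose $b=(1-3\rho)^2d\epsilon^2\ge2$. Under Random(C) with budget $\epsilon$, the dataset $D^{\po}$ is linearly separable with probability at least
\[
1-5C^2\exp\left(3(b+4)Ne^{-b}-\frac{\rho^2d}{2}\right).
\]
\end{theorem}

The proof is given in Appendix \ref{app-finite}.

\begin{remark}
If \eqref{eq-old} is positive, then $d\epsilon^2>18\log(2NC)$. Taking $\rho=1/4$ gives $3(b+4)Ne^{-b}\le\frac34(b+4)e^{-b/9}<3.9$, so the failure probability is at most $250C^2e^{-d/32}$. Thus, throughout the range where \eqref{eq-old} says anything, its first error term and its dependence on $N$ can both be removed.
\end{remark}

\subsection{The sharp threshold}
Our main theorem takes the class sizes into account and has a matching converse.

\begin{theorem}\label{th-main}
Assume \eqref{eq-regime}, fix $\delta\in(0,1)$, and let $\epsilon^*$ be as in \eqref{eq-star}. Consider Random(C) with budget $\epsilon>0$.
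\begin{itemize}
\item[(i)] If $\epsilon\ge(1+\delta)\epsilon^*$, then for large $d$ and every $D\in\D(N,n)$, the dataset $D^{\po}$ is linearly separable with probability at least $1-e^{-\delta^2d/100}$.
\item[(ii)] If $\epsilon\le(1-\delta)\epsilon^*$, then there are datasets $D\in\D(N,n)$, with classes of equal size, for which $D^{\po}$ is linearly separable with probability $o(1)$.
\end{itemize}
\end{theorem}

The two parts are proved in Appendices \ref{app-upper} and \ref{app-lower}. Taking $n=N$ gives the threshold $\sqrt{\log(N/d)/d}$ over all datasets. Table \ref{tab} shows the balanced case. The exponent in (i) has the right order in $d$, since two classes that share a sample receive the same poison with probability $2^{-d}$.

\begin{table}[ht]
\caption{The threshold for $C$ classes of size $n=N/C$.}\label{tab}
\centering\smallskip
\begin{tabular}{cc}
\toprule
Number of classes & $d(\epsilon^*)^2$\\
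\midrule
$2\le C\le\sqrt{N/d}$ & $\log(N/d)$\\[3pt]
$\sqrt{N/d}\le C\le N/d$ & $\frac12\big(\sqrt{\log C}+\sqrt{\log(N/(Cd))}\big)^2$\\[3pt]
$N/d\le C\le N/2$ & $\frac12\log(N/d)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Region-$k$ poisons.}
Here the coordinates are partitioned into $k$ regions, and each class receives one independent sign per region. Theorems \ref{th-finite} and \ref{th-main} hold with $k$ in place of $d$, whatever the region sizes, which sharpens \cite[Theorem 4.2]{zyg}. Indeed, averaging over regions is a linear map into $[0,1]^k$ that turns the poison into Random(C). Conversely, any dataset in $[0,1]^k$ can be embedded as a dataset that is constant on regions.

\section{Optimal poison budgets under adversarial training}
Adversarial training is a standard defense against unlearnable examples \cite{tao}. We use the following notion from \cite{zyg}.

\begin{definition}[Adversarial Training Set]
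For $\eta\ge0$, let $\B_\infty(D,\eta)=\{(x+\xi,y):(x,y)\in D,\ \|\xi\|_\infty\le\eta\}$.
\end{definition}

By \cite[Theorem 6.3]{zyg}, this set can be made separable with a poison budget $\eta+O(\sqrt{\log(NC)/d})$. We reduce the gap to $\epsilon^*$.

\begin{theorem}\label{th-adv}
Assume \eqref{eq-regime} and fix $\delta\in(0,1)$. For large $d$, every $D\in\D(N,n)$ and every $\eta\ge0$, there is a class-wise poison with budget $\eta+(1+\delta)\epsilon^*$ such that $\B_\infty(D^{\po},\eta)$ is linearly separable.
\end{theorem}

The lower bound in \cite[Theorem 6.4]{zyg} assumes bounds on a regularized hinge loss. The next theorem places no condition on the classifier.

\begin{theorem}\label{th-opt}
Assume \eqref{eq-regime} and fix $\delta\in(0,1)$. In each of the following cases, for large $d$ there is $D\in\D(N,n)$ such that $\B_\infty(D^{\po},\eta)$ is not linearly separable for any $\eta\ge0$ and any poison of the stated kind.
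\begin{itemize}
\item[(i)] The poison is sample-wise with budget $\eta+c_0\epsilon^*$, where $c_0>0$ is an absolute constant.
\item[(ii)] The poison is class-wise with budget $\eta+(1-\delta)\epsilon^*$, and the parameters satisfy $N/n\to\infty$ and $\liminf A/L>0$.
\end{itemize}
\end{theorem}

The proofs are in Appendices \ref{app-adv} and \ref{app-opt}. With $\eta=0$, part (ii) shows that in its range no optimized class-wise poison has an asymptotically better worst-case budget than random signs.

\section{Conclusion}
We determined the budget at which random class-wise poisons make an arbitrary dataset linearly separable. It depends on the sample size and the class size through $N/d$ and $n/d$. The same quantity governs the gap between the poison and defense budgets.

\paragraph{Limitations and future work.}
The constant is identified only under \eqref{eq-regime}, and our error terms are not small at the size of CIFAR-10. The exact constant remains open for sample-wise poisons, and for optimized class-wise poisons outside the range of Theorem \ref{th-opt}(ii). Our results concern separability and make no claim about the test accuracy of trained networks.

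\appendix
\section{Proofs}
We use the centered samples $z_i=2x_i-\one\in[-1,1]^d$, so that a budget $\epsilon$ becomes $\theta=2\epsilon$. We put $u_i=z_i/\sqrt d$, which has norm at most $1$. Implied constants may depend on fixed quantities such as $\delta$, but not on class indices.

\subsection{Proof of Theorem \ref{th-finite}}\label{app-finite}
A {\em test} is a finite sum $\Phi(w)=\sum_k\omega_k\exp(\ip w{g_k}-\|g_k\|^2/2)$ with $\omega_k>0$ and $g_k\in\R^d$. Its {\em mass} is $\sum_k\omega_k$. The mass is the Chernoff bound on the probability that a random sign vector violates $\Phi\le1$. The following lemma remains useful when the masses add up to far more than $1$.

\begin{lemma}\label{lem-repair}
Let $s$ be a random vector with $\E e^{\ip sg}\le e^{\|g\|^2/2}$ for all $g$. Let $\Phi_1,\dots,\Phi_M$ be tests with masses $q_j<1$, and let $K=\{w:\Phi_j(w)\le1\text{ for all }j\}$. Then
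\[
\E\exp\left(\tfrac12\dist(s,K)^2\right)\le\prod_j(1-q_j)^{-1}.
\]
In particular, if all $q_j\le1/2$, then $\Prob(\dist(s,K)\ge\rho\sqrt d)\le4^{\sum_jq_j}e^{-\rho^2d/2}$.
\end{lemma}
\begin{proof}
A {\em word} $\pi$ specifies, for each $j$, a finite and possibly empty sequence of terms of $\Phi_j$. Let $\omega(\pi)$ be the product of the coefficients of all these terms, $S(\pi)$ the sum of their vectors, and $V(\pi)$ the sum of the squared norms of their vectors. Define
\[
Z(s)=\sum_\pi\omega(\pi)\exp\left(\ip s{S(\pi)}-\tfrac12\|S(\pi)\|^2\right).
\]
Then $\E Z(s)\le\sum_\pi\omega(\pi)=\prod_j(1-q_j)^{-1}$. It suffices to show $Z(s)\ge\exp(\dist(s,K)^2/2)$ for each fixed $s$.

The set $K$ is closed and convex, and $\Phi_j(0)<1$ for all $j$. Let $w$ be the projection of $s$ onto $K$. By the Karush--Kuhn--Tucker conditions,
\[
h:=s-w=\sum_j\kappa_j\nabla\Phi_j(w),
\]
where $\kappa_j\ge0$, and $\kappa_j=0$ unless $\Phi_j(w)=1$. When $\Phi_j(w)=1$, the values of the terms of $\Phi_j$ at $w$ form a probability distribution on those terms, under which the mean vector is $\nabla\Phi_j(w)$.

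Draw a random word by taking, independently for each $j$, a Poisson$(\kappa_j)$ number of independent terms from this distribution. The compound Poisson formulas give
\[
\E_\pi S=h,\qquad \E_\pi\|S\|^2=\|h\|^2+\E_\pi V.
\]
Bounding the Poisson probabilities by $1$, a word $\pi$ has probability at most $\omega(\pi)e^{\ip w{S(\pi)}-V(\pi)/2}$. Hence Jensen's inequality gives
\[
Z(s)\ge\E_\pi\exp\left(\ip hS-\tfrac12\|S\|^2+\tfrac12V\right)\ge e^{\|h\|^2/2}.
\]
The last claim follows from Markov's inequality and $(1-q)^{-1}\le4^q$ on $[0,1/2]$.
\end{proof}

We choose the weight vectors one class at a time, from the largest class to the smallest.

\begin{lemma}\label{lem-seq}
Let $D\in\D(N,n)$ and $1\le a\le b/2$. Put $\lambda=\sqrt{2a}$, $\mu=\sqrt{2(b-a)}$ and
\[
Q=\tfrac32+2(b+4)Ne^{-b}+ne^{-a}\,\one\{a<b/2\}.
\]
Order the classes so that $n_1\ge\dots\ge n_C$. There are sets $K_c$, each determined by $D$ and the earlier choices $w_1\in K_1,\dots,w_{c-1}\in K_{c-1}$, with two properties. First, $K_c$ is defined by tests of mass at most $1/2$ and total mass at most $Q$. Second, any successive choices $w_c\in K_c$ satisfy
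\begin{equation}\label{eq-noise}
\ip{w_c-w_{y_i}}{u_i}\le\lambda+\mu\qquad\text{for all $i$ and all $c\ne y_i$}.
\end{equation}
\end{lemma}
\begin{proof}
The functions $F_i(w)=e^{-\lambda\ip w{u_i}-\lambda^2/2}$ and $G_i(w)=e^{\mu\ip w{u_i}-\mu^2/2}$ are tests of mass at most $1$. Put $X_y(w)=\sum_{i\in I_y}G_i(w)$ and, for $y\ge c$,
\[
\omega_{c,y}=\frac{n_y}N\exp\left(\sum_{k<c}\Big(\frac{X_y(w_k)}{2N}-\frac{2n_y}N\Big)\right).
\]
Let $K_c$ consist of the vectors $w$ satisfying the following constraints, where those involving an empty sum or maximum are omitted.
\begin{itemize}
\item[(a)] $F_i(w_{y_i})\,G_i(w)\le e^b$ for all $i$ with $y_i<c$.
\item[(b)] $F_i(w)\max_{k<c}G_i(w_k)\le e^b$ for all $i\in I_c$.
\item[(c)] $F_i(w)\le e^b/2$ for all $i\in I_c$, and $G_i(w)\le e^b/2$ for all $i$ with $y_i>c$.
\item[(d)] $\sum_{i\in I_c}F_i(w)\le2n_c$ and $\sum_{y>c}X_y(w)\le2N$.
\item[(e)] $\sum_{y>c}\omega_{c,y}e^{-2n_y/N}X_y(w)\le2\sum_{y>c}\omega_{c,y}e^{-2n_y/N}n_y$.
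\item[(f)] $F_i(w)\le e^a$ for all $i\in I_c$, imposed only if $a<b/2$.
\end{itemize}

{\em Masses.} Divide each constraint by its right side, and write $m=Ne^{-b}$. Every resulting test has mass at most $1/2$; for (a) and (b) this uses (c) at earlier steps. By (d) at earlier steps, the total mass of (a) is at most $2m$. The total mass is at most $2m$ for (c), at most $3/2$ for (d) and (e) together, and at most $ne^{-a}$ for (f).

To bound (b), we use $e^x\le1+2x$ on $[0,1]$. Constraints (d) and (e) at step $k$ give
\[
\sum_{y>k}\omega_{k+1,y}
\le\sum_{y>k}\omega_{k,y}e^{-2n_y/N}\Big(1+\frac{X_y(w_k)}N\Big)
\le\sum_{y>k}\omega_{k,y}e^{-2n_y/N}\Big(1+\frac{2n_y}N\Big)
\le\sum_{y>k}\omega_{k,y}.
\]
Since $\sum_y\omega_{1,y}\le1$, it follows that $\omega_{c,c}\le1$. The ordering of the classes gives $(c-1)n_c\le N$, and so
\[
\sum_{k<c}X_c(w_k)\le2N\big(\log(N/n_c)+2\big).
\]
If $n_c\ge m$, then $\log(N/n_c)\le b$ and the total mass of (b) is at most $2m(b+2)$. If $n_c<m$, it is at most $n_c/2<m$. The masses therefore sum to at most $Q$.

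{\em Proof of \eqref{eq-noise}.} Put $\xi=-\ip{w_{y_i}}{u_i}$ and $\zeta=\ip{w_c}{u_i}$. Either (a) at step $c$ or (b) at step $y_i$ gives $F_i(w_{y_i})G_i(w_c)\le e^b$. As $\lambda^2+\mu^2=2b$, this says
\[
\lambda(\xi-\lambda)+\mu(\zeta-\mu)\le0.
\]
If $\lambda=\mu$, this is \eqref{eq-noise}. If $\lambda<\mu$, then (f) gives $\xi\le\lambda$, so $\mu(\xi-\lambda)\le\lambda(\xi-\lambda)$, and \eqref{eq-noise} follows again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-finite}]
Let $w_c$ be the projection of $s_c$ onto $K_c$. The set $K_c$ depends only on $s_1,\dots,s_{c-1}$, so Lemma \ref{lem-repair} applies conditionally on them. Hoeffding's inequality gives $\Prob(\ip{s_c}{s_y}\ge\rho d)\le e^{-\rho^2d/2}$ for $c\ne y$. Thus, except with probability
\begin{equation}\label{eq-fail}
\left(C4^Q+C^2/2\right)e^{-\rho^2d/2},
\end{equation}
we have $\|w_c-s_c\|<\rho\sqrt d$ and $\ip{s_c}{s_y}<\rho d$ for all $c\ne y$. On this event, for $y=y_i\ne c$,
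\[
\ip{w_y-w_c}{z_i+\theta s_y}>\theta(1-3\rho)d-(\lambda+\mu)\sqrt d.
\]
Hence $D^{\po}$ is separable provided
\begin{equation}\label{eq-cond}
2(1-3\rho)\epsilon\sqrt d\ge\lambda+\mu.
\end{equation}
With $b=(1-3\rho)^2d\epsilon^2$ and $a=b/2$, this holds with equality. Also $4^Q\le8\exp(3(b+4)Ne^{-b})$ and $8C+C^2/2\le5C^2$, so \eqref{eq-fail} gives the theorem.
\end{proof}

\begin{remark}
Biases are not needed. Run the proof in $\one^\perp$ with the projections of $u_i$ and $s_c$, and also require $|\ip{s_c}\one|\le\rho d$ for all $c$. The classifier then has the form $x\mapsto Wx$. This replaces $1-3\rho$ by $1-3\rho-2\rho^2$ (for $\rho\le1/4$) and $5C^2$ by $6C^2$, which does not affect Theorem \ref{th-main}(i).
\end{remark}

\subsection{Proof of Theorem \ref{th-main}(i)}\label{app-upper}
\begin{proof}
Take $a=A+\sqrt L$ and $b=L+2\sqrt L$, so that $a\le b/2$. If $a<b/2$, then $A\ge\log(n/d)$ and $ne^{-a}\le de^{-\sqrt L}$. Also $Ne^{-b}=de^{-2\sqrt L}$ and $\sqrt A+\sqrt{L-A}\ge\sqrt L$. Therefore
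\begin{equation}\label{eq-param}
Q=o(d),\qquad \lambda+\mu=(1+o(1))\,2\epsilon^*\sqrt d.
\end{equation}
Let $\rho=\delta/7$. Then $(1-3\rho)(1+\delta)\ge1+\delta/7$, so \eqref{eq-cond} holds for large $d$. Since $\log C\le\log N=o(d)$, the probability \eqref{eq-fail} is $\exp(-\delta^2d/98+o(d))$.
\end{proof}

\subsection{Proof of Theorem \ref{th-main}(ii)}\label{app-lower}
In all lower bounds we may assume that $n$ is even and $N=nC$ with $C\ge2$. To arrange this, replace $n$ by $2\lfloor\min(n,N/2)/2\rfloor$ and then $N$ by $n\lfloor N/n\rfloor$. This changes $L$ and $A$ by $O(1)$ and $\epsilon^*$ by a factor $1+o(1)$, which is absorbed by decreasing $\delta$.

For $\sigma\in(-1,1)^d$, let $P_\sigma$ be the product measure on $\{\pm1\}^d$ with mean $\sigma$. Its density with respect to the uniform measure $P_0$ is $\varphi_\sigma(z)=\prod_j(1+\sigma_jz_j)$.

We first show that an approximate dual certificate rules out separability.

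\begin{lemma}\label{lem-cert}
Suppose each class consists of $n/2$ pairs $\pm z$, and
\begin{equation}\label{eq-spread}
\frac1N\sum_i|\ip w{z_i}|\ge\frac12\|w\|\qquad\text{for all }w.
\end{equation}
Let $t_1,\dots,t_C\in\R^d$ sum to zero, and put $p_i=z_i+t_{y_i}$ and $\hat p_i=(p_i,1)$. Suppose $g>0$, $\lambda_{i,c}\ge0$ for $c\ne y_i$, and $\Lambda_i\ge\sum_{c\ne y_i}\lambda_{i,c}$. Define
\[
J_c=\sum_{i\notin I_c}\lambda_{i,c}\hat p_i,\qquad J'_c=\sum_{i\in I_c}\Lambda_i\hat p_i.
\]
If $\|J_c-J'_c-g(t_c,0)\|\le g/6$ for all $c$, then $\{(p_i,y_i)\}$ is not linearly separable.
\end{lemma}
\begin{proof}
Suppose $\ell_c(p)=\ip{w_c}p+\ell_c(0)$ separate the set. Subtract from all of them the one that is largest at $0$. Then $\ell_c(0)\le0$ for all $c$, and one of the functions vanishes identically. Hence $f_i:=\ell_{y_i}(p_i)\ge0$, and the average $\bar f$ of the $f_i$ is positive. Averaging over each class gives
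\[
\Gamma:=\sum_c\ip{w_c}{t_c}=C\bar f+\sum_c|\ell_c(0)|>0.
\]
By \eqref{eq-spread}, the pairing of the samples, $\sum_ip_i=0$ and $\ell_c(p_i)\le f_i$,
\[
\frac12\|w_c\|\le\frac1N\sum_i|\ip{w_c}{p_i}|=\frac2N\sum_i\ip{w_c}{p_i}_+\le2\big(\bar f+|\ell_c(0)|\big).
\]
So the vectors $\hat w_c=(w_c,\ell_c(0))$ satisfy $\sum_c\|\hat w_c\|\le5\Gamma$, and
\[
\sum_c\ip{\hat w_c}{J_c-J'_c}\ge g\Gamma-5g\Gamma/6>0.
\]
But the left side equals $\sum_i\big(\sum_{c\ne y_i}\lambda_{i,c}\ell_c(p_i)-\Lambda_if_i\big)\le0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}(ii)]
Let each class consist of $n/2$ pairs $\pm z$, with the vectors $z$ independent and uniform in $\{\pm1\}^d$. We verify Lemma \ref{lem-cert} with probability $1-o(1)$ over the data and the poison. Averaging then gives a fixed dataset. We take $t_c=\theta(s_c-\bar s)$, where $\bar s$ is the mean of the $s_c$, since a common translation does not affect separability.

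\medskip\noindent{\em Step 1: parameters.}
It suffices to argue along subsequences on which $A/L\to r\in[0,1/2]$. Put
\[
\alpha=\sqrt{2(1-\delta)rL/d},\qquad\beta=\sqrt{2(1-\delta)(1-r)L/d},\qquad\sigma_{y,c}=\beta s_c-\alpha s_y\quad(c\ne y).
\]
Then $\alpha,\beta\to0$, and $\alpha+\beta\ge(1+\delta/3)\theta$ for large $d$. Write $P_{y,c}$ and $\varphi_{y,c}$ for the measure and density with mean $\sigma_{y,c}$.

By Hoeffding's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq-orth}
|\ip{s_c}{s_y}|\le\sqrt{6d\log N}=o(d)\qquad\text{for all }c\ne y.
\end{equation}
Condition \eqref{eq-spread} also holds with probability $1-o(1)$. Indeed, $\E|\ip wz|\ge\|w\|/\sqrt3$ by Khintchine's inequality, while symmetrization and contraction bound the expected uniform deviation over the unit sphere by $O(\sqrt{d/N})$.

\medskip\noindent{\em Step 2: truncation.}
Let $\gamma=\delta r/2$ if $r>0$, and $\gamma=\delta/2$ if $r=0$. Put $H=e^{(1-\gamma)L}$ and
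\[
M_y=\frac1{C-1}\sum_{k\ne y}\varphi_{y,k}\one\{\varphi_{y,k}\le H\},\qquad
M^*=\begin{cases}2H/(C-1),&r>0,\\ 1+2/L,&r=0.\end{cases}
\]
Let $T_{y,c}=\{z:\varphi_{y,c}(z)\le H,\ M_y(z)\le M^*\}$. We claim that, with probability $1-o(1)$ over the poison,
\begin{equation}\label{eq-typ}
P_{y,c}(T_{y,c})\ge1-e^{-\Omega(L)}\qquad\text{for all }c\ne y.
\end{equation}

If $\|\sigma\|_\infty=O(\sqrt{L/d})$, then $\log\varphi_\sigma(z)=\ip\sigma z-\|\sigma\|^2/2+o(L)$. Under any product measure, $\ip\sigma z$ exceeds its mean by a fixed positive multiple of $L$ with probability $e^{-\Omega(L)}$. Write $\varphi_y=\varphi_{-\alpha s_y}$. By \eqref{eq-orth}, the means of $\log\varphi_{y,c}$ and $\log\varphi_y$ under $P_{y,c}$ are $(1-\delta)L+o(L)$ and $(1-\delta)rL+o(L)$. In particular $P_{y,c}(\varphi_{y,c}>H)\le e^{-\Omega(L)}$. It remains to treat $M_y$.

Suppose $r>0$. For $k\notin\{y,c\}$, a coordinatewise computation and \eqref{eq-orth} give
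\[
\E_{P_{y,c}}\frac{\varphi_{y,k}}{\varphi_y}=\prod_j\Big(1+\frac{\beta^2s_{c,j}s_{k,j}}{1-\alpha^2}\Big)\le e^{o(L)}.
\]
Outside a set of $P_{y,c}$-measure $e^{-\Omega(L)}$, we have $\varphi_y\le e^{(r-5\gamma/3)L}$ and, by Markov's inequality, $\frac1{C-1}\sum_{k\ne y,c}\varphi_{y,k}/\varphi_y\le e^{\gamma L/3}$. The terms $k\ne c$ then contribute to $M_y$ at most
\[
e^{(r-4\gamma/3)L}\le e^{A-\gamma L}\le e^{-\gamma L}n/d=H/C.
\]
The term $k=c$ contributes at most $H/(C-1)$, so $M_y\le M^*$.

Suppose $r=0$. Then $\log C\ge L-A=(1-o(1))L$, so $H\le C^{1-\gamma/2}$ and $L\le2\log C$ for large $d$. The term $k=c$ contributes at most $1/L$ to $M_y$. Since $\alpha=0$, the density $\varphi_{y,k}$ depends only on $s_k$. For fixed $z$ and $s_c$, the variables $\varphi_{y,k}(z)\one\{\varphi_{y,k}(z)\le H\}$ with $k\ne y,c$ are therefore independent over the poison, lie in $[0,H]$, and have means at most $1$. The Chernoff bound gives
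\[
\E_s\,P_{y,c}(M_y>M^*)\le\exp\Big(-\frac{C-1}{3HL^2}\Big)\le C^{-4}.
\]
By Markov's inequality and a union bound, with probability at least $1-1/C$ all these measures are at most $1/C=e^{-\Omega(L)}$. This proves \eqref{eq-typ}. When $r=0$ we may also assume $\beta\|\bar s\|=o(1)$, because $\E\beta^2\|\bar s\|^2=O(L/C)$.

\medskip\noindent{\em Step 3: the certificate and its mean.}
Fix a poison with the above properties. For $i\in I_y$ and $c\ne y$, set
\[
\lambda_{i,c}=\frac{\varphi_{y,c}(z_i)\one\{z_i\in T_{y,c}\}}{n(C-1)}.
\]
Then $\sum_c\lambda_{i,c}\le M^*/n$. Take $\Lambda_i=\sum_c\lambda_{i,c}$ if $r>0$, and $\Lambda_i=M^*/n$ if $r=0$.

For a unit vector $v\in\R^{d+1}$, let $\xi=\ip v{(z+t_y,1)}$. Under $P_{y,c}$, this variable has mean $O(\sqrt L)$ and its centered part is $1$-subgaussian. Hence, for some $\varrho=O(\sqrt L)$,
\begin{equation}\label{eq-psi}
\E_{P_{y,c}}e^{|\xi|/\varrho}\le2.
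\end{equation}
By Cauchy--Schwarz and \eqref{eq-typ}, multiplying $\xi$ by the indicator of $T_{y,c}$ changes its mean by $O(\varrho)e^{-\Omega(L)}=o(1)$. Thus, with errors in Euclidean norm,
\begin{equation}\label{eq-means}
\E J_c=\frac1{C-1}\sum_{y\ne c}(t_y+\sigma_{y,c},1)+o(1),\qquad
\E J'_c=\frac1{C-1}\sum_{y\ne c}(t_c+\sigma_{c,y},1)+o(1).
\end{equation}
When $r=0$, the second formula has a different justification. In that case $J'_c=(1+2/L)(t_c,1)$ is deterministic, $\|t_c\|=O(\sqrt L)$, and $\frac1{C-1}\sum_{y\ne c}\sigma_{c,y}=\beta(C\bar s-s_c)/(C-1)$ has norm $o(1)$.

\medskip\noindent{\em Step 4: concentration.}
Split each $J_c$, and each $J'_c$ if $r>0$, according to the first and second members of the pairs. Each half is a sum $\sum_i\nu_i\hat p_i$ of independent terms with
\[
0\le\nu_i\le4H/N=\kappa^2/d,\qquad\kappa=2e^{-\gamma L/2}.
\]
For a unit vector $v$ and $\xi_i=\ip v{\hat p_i}$, inequality \eqref{eq-psi} gives $\sum_i\E\,\nu_ie^{|\xi_i|/\varrho}\le2$.

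Put $Y_i=(d\nu_i/\kappa)(\xi_i/\varrho)$. We have $d\nu_i/\kappa\le\kappa\le1$, and $e^{xt}-1-xt\le x^2e^{|t|}$ for $x\in[0,1]$. Therefore
\[
\log\E e^{\sum_i(Y_i-\E Y_i)}\le\sum_i\E\big(e^{Y_i}-1-Y_i\big)\le d\sum_i\E\,\nu_ie^{|\xi_i|/\varrho}\le2d.
\]
So $\sum_i\nu_i\xi_i$ exceeds its mean by $7\kappa\varrho$ with probability at most $e^{-5d}$. A $1/2$-net of the unit sphere has at most $5^{d+1}\le e^{4d}$ points. With probability at least $1-4Ce^{-d}$, every half is thus within $14\kappa\varrho=o(1)$ of its mean.

\medskip\noindent{\em Step 5: conclusion.}
We have $\sigma_{y,c}-\sigma_{c,y}=\frac{\alpha+\beta}\theta(t_c-t_y)$ and $\sum_{y\ne c}(t_c-t_y)=Ct_c$. By \eqref{eq-means} and Step 4,
\[
J_c-J'_c=g(t_c,0)+o(1),\qquad g=\frac C{C-1}\Big(\frac{\alpha+\beta}\theta-1\Big)\ge\frac\delta3.
\]
Lemma \ref{lem-cert} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th-adv}}\label{app-adv}
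We use two classical results. \v{S}id\'ak's lemma \cite{sidak} states that the standard Gaussian measure $\gamma_d$ of an intersection of symmetric slabs is at least the product of their measures. Spencer's theorem \cite{spencer,gluskin} states that for $M\ge k$ vectors in $[-1,1]^k$, some sign vector has inner product $O(\sqrt{k\log(2M/k)})$ in absolute value with each of them.

\begin{proof}
Take $a,b$ as in Appendix \ref{app-upper}. We successively choose $w_c\in K_c$ and sign vectors $\tilde s_c$ close to them. At step $c$, let $U$ consist of all $u_i$ and all $\tilde s_k/\sqrt d$ with $k<c$, so that $|U|\le2N$. Put
\[
\|w\|_U=\max_{u\in U}|\ip wu|,\qquad T=\{w:\|w\|_U\le\sqrt{2b}\},\qquad K'=K_c\cap(-K_c)\cap T.
\]
The set $T$ is defined by at most $4N$ tests $e^{\pm\sqrt{2b}\ip wu-2b}$, each of mass at most $e^{-b}$. By \eqref{eq-param}, the tests defining $K'$ have total mass $o(d)$. Lemma \ref{lem-repair} gives a positive $\rho=o(1)$ such that at least half of all sign vectors can be written as $s=w(s)+h(s)$, with $w(s)\in K'$ and $\|h(s)\|\le\rho\sqrt d$.

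\v{S}id\'ak's lemma gives $\gamma_d(T)\ge(1-e^{-b})^{2N}=e^{-o(d)}$. Since $T$ is symmetric, $\gamma_d(x+T)\ge e^{-\|x\|^2/2}\gamma_d(T)$ for every $x$. For a standard Gaussian vector $g$ and each such $s$, it follows that
\[
\Prob\big(h(s)\in\sqrt\rho\,(g+T)\big)\ge e^{-\rho d/2}\gamma_d(T)=e^{-o(d)}.
\]
So some translate of $\sqrt\rho\,T$ contains $h(s)$ for all $s$ in a set $\Sigma$ of density $e^{-o(d)}$. By McDiarmid's inequality, a uniform sign vector has mean Hamming distance $o(d)$ to $\Sigma$, and likewise to $-\Sigma$. Hence there are $s,s'\in\Sigma$ that agree in only $k=o(d)$ coordinates.

Put $w_c=(w(s)-w(s'))/2\in K'$. The vector $(s-s')/2$ has $k$ zeros and otherwise entries $\pm1$, and its $\|\cdot\|_U$-distance from $w_c$ is at most $\sqrt{2\rho b}$. Each $u\in U$ has $\|u\|_\infty\le1/\sqrt d$. By Spencer's theorem we can therefore fill any zeros with signs at an additional cost of $O(\sqrt{(k/d)\log(4N/k)})=o(\sqrt L)$. This gives $\tilde s_c\in\{\pm1\}^d$ with $\|\tilde s_c-w_c\|_U=o(\sqrt L)$.

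By \eqref{eq-noise}, \eqref{eq-param} and $w_c\in T$, for $y=y_i\ne c$ we obtain
\[
\ip{\tilde s_c-\tilde s_y}{z_i/2}\le(1+o(1))\epsilon^*d,\qquad|\ip{\tilde s_c}{\tilde s_y}|=O(\sqrt{dL})=o(d).
\]
As in \cite{zyg}, we now use the same signs for the poison and the classifier. Add $\epsilon\tilde s_c$ to class $c$, where $\epsilon=\eta+(1+\delta)\epsilon^*$, and let $\ell_c(x)=\ip{\tilde s_c}{x-\one/2}$. Note that $\ip{\tilde s_y-\tilde s_c}{\tilde s_y}=\|\tilde s_y-\tilde s_c\|_1=(1+o(1))d$. For $\|\xi\|_\infty\le\eta$ and large $d$,
\[
(\ell_y-\ell_c)(x_i+\epsilon\tilde s_y+\xi)\ge(\epsilon-\eta)\|\tilde s_y-\tilde s_c\|_1-(1+o(1))\epsilon^*d>0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th-opt}}\label{app-opt}
It suffices to treat $\eta=0$. Indeed, clipping a poison of budget $\eta+\epsilon$ to $[-\epsilon,\epsilon]^d$ moves each sample by at most $\eta$, and keeps a class-wise poison class-wise. As in Appendix \ref{app-lower}, we assume that $n$ is even and $N=nC$.

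\begin{proof}[Proof of (i)]
By \cite{lprt}, there are absolute constants $c_1,c_2>0$ with the following property. For $m\ge c_1d$, there are $m$ sign vectors whose symmetric convex hull contains $c_2\{x:\|x\|_\infty\le1,\ \|x\|\le\sqrt{\log(em/d)}\}$. Take $m=N/2$ and distribute the pairs $\pm z$ equally among the classes. Then $\max_i\ip w{z_i}\ge c_2\sqrt{L/d}\,\|w\|_1$ for all $w$.

Suppose perturbations of $l_\infty$ norm at most $\theta$ make the data separable by $\ell_c(p)=\ip{w_c}p+\ell_c(0)$. Let $W=\max_{c,k}\|w_c-w_k\|_1>0$. The midpoint of a perturbed pair has $l_\infty$ norm at most $\theta$ and is assigned to the class of that pair. Hence $|\ell_c(0)-\ell_y(0)|\le\theta W$ for all $c,y$, and so $\ip{w_c-w_{y_i}}{z_i}\le2\theta W$ for all $i,c$.

Adding this inequality for $(z_i,c)$ and for $(-z_i,k)$ gives $\ip{w_c-w_k}{z_i}\le4\theta W$ for all $i,c,k$. Thus $4\theta\ge c_2\sqrt{L/d}\ge c_2\epsilon^*$, and $c_0=c_2/9$ works.
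\end{proof}

For (ii), put $R=\log C$ and
\[
\mathcal E(\tau)=\begin{cases}\frac12(\tau-\sqrt{2R})_+^2,&0\le\tau\le\sqrt{8R},\\ \tau^2/4-R,&\tau\ge\sqrt{8R}.\end{cases}
\]
This is the error exponent of a very noisy channel \cite{gallager}. The next lemma is the converse bound of \cite{sgb}. We include their argument because we need an error term $o(L)$.

\begin{lemma}\label{lem-code}
Suppose $C\to\infty$, $R\le L$, $\tau=O(\sqrt L)$, and $\|\sigma_c\|_\infty\le\tau/\sqrt d$ for all $c\in[C]$. If $y$ is uniform in $[C]$ and $\zeta\sim P_{\sigma_y}$, then every estimate of $y$ from $\zeta$ errs with probability at least $e^{-\mathcal E(\tau)-o(L)}$, uniformly in the $\sigma_c$.
\end{lemma}
\begin{proof}
Let $\mu,\nu$ have entries bounded by $\tau/\sqrt d$, on any subset of the coordinates. Under $P_\mu$, the variable $\log(dP_\mu/dP_\nu)$ has mean $\|\mu-\nu\|^2/2+o(L)$ and variance $O(L)$. By Chebyshev's inequality there is $\Delta=o(L)$ such that, for every event $F$,
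\begin{equation}\label{eq-cm}
P_\mu(F)\ge1/2\quad\Longrightarrow\quad P_\nu(F)\ge e^{-\|\mu-\nu\|^2/2-\Delta}.
\end{equation}
Split the coordinates into two parts of sizes $d_1,d_2$, and write $\sigma_c=(\sigma_c',\sigma_c'')$ and $\zeta=(\zeta',\zeta'')$. With $\tau_j^2=\tau^2d_j/d$, choose the split so that $\tau_1^2=\min(\tau^2,8R)+o(1)$. Choose integers $k\to\infty$ with $k\le C/4$ and $\log k=o(L)$.

{\em First part.} Rank the classes by the likelihood of $\zeta'$, and let $\mathcal L$ be the top $k$. At least half of the classes $c$ satisfy $P_0(c\in\mathcal L)\le2k/C$. For such $c$, let $\mu$ be the point of the segment $[0,\sigma_c']$ with norm
\[
\min\left\{\|\sigma_c'\|,\sqrt{2(R-\log(4k)-\Delta)_+}\right\}.
\]
Then $P_\mu(c\notin\mathcal L)\ge1/2$. This is clear if $\mu=0$, and otherwise its failure would give $P_0(c\in\mathcal L)\ge4k/C$ by \eqref{eq-cm}. Applying \eqref{eq-cm} again,
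\[
P_{\sigma_c'}(c\notin\mathcal L)\ge q_1:=\exp\left(-\tfrac12(\tau_1-\sqrt{2R})_+^2-o(L)\right).
\]

{\em Second part.} Among any $k$ classes, two satisfy $\|\sigma_c''-\sigma_{c'}''\|^2\le2\tau_2^2k/(k-1)$, by averaging over pairs. Fix an estimate based on $\zeta''$. Under the product measure whose mean is their midpoint, one of these two classes is output with probability at most $1/2$. By \eqref{eq-cm}, that class has error probability at least $q_2:=\exp(-\tau_2^2/4-o(L))$.

{\em Combination.} Fix $\zeta'$, with ranked likelihoods $p_{(1)}\ge\dots\ge p_{(C)}$, and cut the ranking into consecutive blocks of size $k$. The $j$th full block contributes to the sum of the error probabilities at least
\[
q_2\,p_{(jk)}\ge\frac{q_2}k\sum_{jk<l\le\min((j+1)k,\,C)}p_{(l)}.
\]
Summing over $j$ and $\zeta'$, the average error is at least $\frac{q_2}{kC}\sum_cP_{\sigma_c'}(c\notin\mathcal L)\ge\frac{q_1q_2}{2k}=e^{-\mathcal E(\tau)-o(L)}$.
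\end{proof}

\begin{proof}[Proof of (ii)]
The assumptions give $C\to\infty$ and $L-R=\log(n/d)=\Omega(L)$. Put $\tau^*=2\epsilon^*\sqrt d$. Checking the cases $A=L/2$ and $A=L-R$ gives $\mathcal E(\tau^*)=\log(n/d)$. Let $\kappa=1-\delta/2$ and $\tau=\kappa\tau^*$. Since $\mathcal E$ is convex and $\mathcal E(0)=0$, we have $\mathcal E(\tau)\le\kappa\log(n/d)$.

Fix affine functions $\ell_c$ and poisons $v_c$ with $\|v_c\|_\infty\le(1-\delta)\epsilon^*$. Call $(z,y)\in\{\pm1\}^d\times[C]$ an {\em error} if $\ell_c(z+2v_y)\ge\ell_y(z+2v_y)$ for some $c\ne y$. Put $\sigma_c=2v_c/\kappa$, so that $\|\sigma_c\|_\infty\le\tau/\sqrt d$.

Draw $y$ uniformly, then $\zeta\sim P_{\sigma_y}$, and then $z\sim P_{\kappa(\zeta-\sigma_y)}$. The last mean has entries of size at most $1-\delta/4$ for large $d$. Given $y$, the coordinates of $z$ are independent with mean zero, so $(z,y)$ is uniform. Moreover $\E[z+2v_y\mid y,\zeta]=\kappa\zeta$.

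Estimate $y$ by a maximizer $\hat y$ of $\ell_c(\kappa\zeta)$. If $\hat y\ne y$, then $(\ell_{\hat y}-\ell_y)(z+2v_y)$ has nonnegative mean given $(y,\zeta)$. Its centered part $X$ is a weighted sum of independent centered signs with variances at least $\delta/4$, so $\E X^4\le(19/\delta)(\E X^2)^2$. Unless $X=0$, the Cauchy--Schwarz and H\"older inequalities give
\[
\Prob(X\ge0)\ge\frac{(\E|X|)^2}{4\E X^2}\ge\frac{(\E X^2)^2}{4\E X^4}\ge\frac\delta{76}.
\]
With Lemma \ref{lem-code}, this shows that for large $d$ the errors have uniform measure at least $q=(d/n)^{1-\delta/3}$, for every choice of classifier and poison.

Now draw $N/2$ independent uniform samples $(z,y)$. The net theorem \cite{behw} states that, when $qN\ge16$, the probability that they miss some member of a family of sets of measure at least $q$ is at most $2\Pi\,2^{-qN/4}$. Here $\Pi$ is the largest number of subsets that the family cuts out of $N$ points.

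On $N$ points, the error sets are determined by the signs of at most $NC$ quadratic polynomials in the $p=C(2d+1)$ parameters of the classifier and the poison. Warren's bound, in the form given in \cite{gj}, states that $M\ge p$ such polynomials have at most $(16eM/p)^p$ sign patterns. Hence $\log\Pi=O(CdL)$, which is $o(qN)$ because $qN=Cd(n/d)^{\delta/3}$.

With probability $1-o(1)$, the sample therefore contains an error for every classifier and every admissible poison. By the Chernoff bound, all classes have at most $n$ samples with probability at least $1-Ce^{-n/6}=1-o(1)$. A sample with both properties is the required dataset.
\end{proof}

\end{document}
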